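# On the Unconditional Global Convergence of Particle Gradient Flows using a Flat Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex problems over measures, such as sparse deconvolution or the training of a shallow network, are often attacked by gradient descent on a cloud of weighted particles. Chizat and Bach proved that, with infinitely many particles and under a Sard-type condition, this dynamics is globally optimal *if it converges*. We show that both the Sard-type condition and the convergence assumption can be dropped once the weight of a particle is made to vanish to third order at zero. The dynamics remains a noiseless Euclidean gradient flow of a 2-homogeneous model, with the same infimum. From a uniform or Gaussian initialization it always reaches this infimum, at the rate $t^{-1/6}+d\,t^{-1/3}\log t$ when a minimizer exists. In fixed dimension, the number of particles needed is polynomial in the inverse accuracy. We also treat unmodified 2-homogeneous models. Their flow is globally optimal unless the objective stays at least $c/t$ above its limit, and it is always globally optimal for analytic regularized problems on the circle.

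## 1 Introduction

Let $R$ be a smooth convex loss on a Hilbert space $\mathcal F$. A recurring problem is to minimize $R$ over combinations of elements of a continuous dictionary, while paying for the weights that are used. We index the dictionary by $S=\{+,-\}\times\mathbb S^{d-1}$, with $d\ge2$, and write
$$
J^*=\inf_{\nu\in\mathcal M_+(S)}J(\nu),\qquad J(\nu):=R\Big(\int\phi\,d\nu\Big)+\int v\,d\nu, \tag{1}
$$
where $\phi:S\to\mathcal F$ and $v:S\to\mathbb R_+$. Signed weights correspond to $\phi(-,\cdot)=-\phi(+,\cdot)$. Instances include:

- *networks with one hidden layer*, with ReLU or sigmoid units (Section 4.2);
- *sparse deconvolution* on a torus of any dimension (Section 4.1);
- *every smooth 2-homogeneous problem* on $\mathbb R^d$ in the sense of [1], by restriction to the unit sphere.

### 1.1 Review of earlier guarantees

**Conditional results.** Chizat and Bach [1, Thm. 3.3] consider the Wasserstein gradient flow of a 2-homogeneous model, started from a measure that surrounds the origin. They show that its limit is a global minimizer, assuming that the limit exists and that the potentials have a dense set of regular values. No bound on time or width follows. Wojtowytsch [2] treats ReLU networks and only requires the potentials to converge. Petit, Poon and Peyré [3] cover vector outputs, asymptotically homogeneous activations and attention layers, and they too assume that a limit exists.

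**Noise and resampling.** The convergence assumption can be avoided by adding diffusion [4] or by creating particles during training [5, 6]. The closest result is that of Wei, Lee, Liu and Ma [5]. They obtain a polynomial time bound at infinite width for a flow that is continually supplied with fresh uniform particles.

**Special regimes.** Chizat [7] proves local exponential convergence for non-degenerate sparse problems, and global convergence when positions move slowly enough compared with weights. Other noiseless guarantees use a separation of time scales [8] or linearly independent inputs [9].

**Borrowed ideas.** Mass sitting where the potential is negative must grow unless the residual changes. This is the escape argument of [1], made quantitative in [5]. The long delays of small weights in high-order parameterizations are known from incremental learning [10] and have been used to promote sparsity [11]. Our record times come from Riesz's rising sun lemma, known in dynamics as Pliss's lemma. Section 3.4 uses Łojasiewicz's method [12], whose relevance here is pointed out in [1, App. C.5]. See [13] for Łojasiewicz inequalities for other Wasserstein gradient flows.

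### 1.2 Organization and contributions

- Section 2 introduces the *flat lifting*, a 2-homogeneous parameterization of (1). It can be chosen to agree with the usual one outside an arbitrarily thin cone.
- Section 3.2 contains the main result, a non-asymptotic bound for every gradient flow of the flat lifting, at finite or infinite width (Theorem 3.1). It uses no convergence assumption, Sard-type condition, noise or resampling. For independent uniform particles it gives, almost surely,
$$\lim_{m,t\to\infty}F(\mu_{m,t})=J^*,$$
with explicit bounds on $m$ and $t$. The dynamics is not tuned to the target accuracy.
- Sections 3.3 and 3.4 give new optimality criteria for unmodified models, and a condition under which finitely many particles reach $J^*$ exactly.
- Section 4 applies the results to the three examples of [1].

The main theorem does require changing the lifting. For an arbitrary lifting, we remove the convergence assumption entirely only for analytic regularized problems on the circle.

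**Notation.** $\mathcal M_+(X)$ is the set of finite nonnegative measures on $X$, and $\mathcal P_2$ the set of probability measures with a finite second moment. On spheres, $\nabla$ and $\operatorname{dist}$ are Riemannian. The two components of $S$ are at infinite distance. We write $\log_+=\max(\log,0)$.

## 2 Particle gradient flows and the flat lifting

### 2.1 Setting and assumptions

**Assumptions 2.1.** The Hilbert space $\mathcal F$ is separable, and $R:\mathcal F\to\mathbb R_+$ is convex with an $L$-Lipschitz gradient $R'$.

These assumptions hold throughout, and they cover the square and logistic losses. A *model* is a pair of $C^1$, positively 2-homogeneous maps $\Phi:\mathbb R^n\to\mathcal F$ and $V:\mathbb R^n\to\mathbb R_+$, with $n\ge2$. It is *smooth* if $d\Phi$ and $\nabla V$ are Lipschitz. Its objective is
$$
F(\mu)=R\Big(\int\Phi\,d\mu\Big)+\int V\,d\mu,\qquad F^*=\inf_{\mathcal P_2(\mathbb R^n)}F .
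$$

### 2.2 Gradient flows

**Definition 2.2 (Gradient flow).** A gradient flow is a random $C^1$ path $(u_t)_{t\ge0}$ in $\mathbb R^n$, with laws $\mu_t\in\mathcal P_2$, such that the *residual* $r_t:=R'(\mathbb E\,\Phi(u_t))$ is continuous in $t$ and
$$
\dot u_t=-\nabla P_t(u_t),\qquad P_t:=\langle r_t,\Phi\rangle+V .
$$

If $u_0$ is uniform on $m$ points, this is the particle gradient flow of [1], and we write $\mu_{m,t}$ for its law. In general it is the Lagrangian form of their Wasserstein gradient flow. We set $M_t=\mathbb E|u_t|^2$.

**Proposition 2.3 (Existence).** A smooth model has a unique gradient flow from every $\mu_0\in\mathcal P_2$. Every model has a gradient flow from every finitely supported $\mu_0$. Along any gradient flow, $F(\mu_t)$ is nonincreasing.

When uniqueness fails, our results hold for all solutions.

### 2.3 The flat lifting

For $u=(w,\theta)\in\mathbb R\times\mathbb R^d$, define the *position* and the *balance*
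$$
\xi(u)=\Big(\operatorname{sign}w,\frac{\theta}{|\theta|}\Big)\in S,\qquad s(u)=\frac{2|w||\theta|}{|u|^2}\in[0,1],
$$
with $s(0)=0$. Given a *profile* $k:[0,1]\to\mathbb R_+$, we give the particle the weight $H(u)=|u|^2k(s(u))$ and set
$$
\Phi(u)=H(u)\,\phi(\xi(u)),\qquad V(u)=H(u)\,v(\xi(u)), \tag{2}
$$
both being zero when $s(u)=0$. The profile $k(s)=s$ gives the usual weight $2|w||\theta|$. We call (2) a *flat lifting* under the following assumptions.

**Assumptions 2.4.**

1. *(flat profile)* $k\in C^2([0,1])$, $k(0)=0$, and $c_0s^2\le k'(s)\le C_0s^2$ for some $c_0,C_0>0$.
2. *(dictionary)* $\phi$ and $v$ are $C^1$, and either
   - (a) their differentials are Lipschitz, or
   - (b) $v\ge\lambda$ for some $\lambda>0$.

One may take $k(s)=s^3$. For any $\epsilon>0$, one may also take a profile equal to $s$ on $[\epsilon,1]$.

**Proposition 2.5 (Equivalence).** A flat lifting is a model, and it is smooth in case (a). Moreover $F(\mu)=J(\xi_\#(H\mu))$ and $F^*=J^*$.

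In case (a), a flat lifting therefore meets all the structural assumptions of [1, Thm. 3.3].

## 3 Convergence to the global minimum

### 3.1 Main idea

Write $g_t=\langle r_t,\phi\rangle+v$ for the potential on $S$. A region where $g_t<0$ helps only if it contains enough mass. With the usual lifting, this mass may be exponentially small in $t$, and the region may move before it has been refilled.

With a flat profile, a particle with small $w$ hardly changes position. It accumulates the potential at that position, and becomes active when $-\int_0^tg$ reaches a threshold of order $|\theta|/|w|$. A uniform initialization gives polynomial mass to large thresholds. If the objective stays above $J^*$, convexity forces $-\int_0^tg$ to grow linearly at some position. Particles then keep waking up there, at times when the potential is negative. They could be prevented from growing only by more motion of the residual than the flow can afford.

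### 3.2 The flat case

The initialization enters through a single quantity. For $T\ge2$, $\xi\in S$ and an integer $j$, let
$$
Q_T(\xi,j)=\Big\{u:\ \operatorname{dist}(\xi(u),\xi)\le\tfrac1T,\ \ j\le\tfrac{|\theta|}{|w|}\le j+1\Big\},\qquad
p_T(\xi)=\min_{2\le j\le T}\int_{Q_T(\xi,j)}|u|^2\,d\mu_0 .
$$
In this subsection and its proofs, constants depend only on:

- $k$, $L$, and bounds on $\phi$, $v$ and their differentials;
- the Lipschitz constants in case (a), or $\lambda$ in case (b);
- upper bounds on $M_0$ and $F(\mu_0)$.

They do not otherwise depend on $d$ or on the number of particles.

**Theorem 3.1.** Every gradient flow of a flat lifting satisfies, for all $T\ge2$ and all $\nu\in\mathcal M_+(S)$,
$$
F(\mu_T)\le J(\nu)+\frac{M_0}{4T}+C\int_S\Big(T^{-1/6}+T^{-1/3}\log_+\frac1{p_T(\xi)}\Big)\,d\nu(\xi).
$$

We now specialize to three initializations. Put $\varepsilon_T=T^{-1/6}+d\,T^{-1/3}\log T$.

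**Corollary 3.2.** Consider a flat lifting and $T\ge2$.

1. *(infinite width)* If $\mu_0$ is rotation invariant with $M_0=1$, for instance Gaussian or uniform on the unit sphere, then
$$F(\mu_T)\le J(\nu)+C(1+\nu(S))\,\varepsilon_T\qquad\text{for all }\nu\in\mathcal M_+(S). \tag{3}$$
In particular $F(\mu_t)\to J^*$.
2. *(random particles)* Take the first $m$ terms of a sequence of independent uniform points on the unit sphere of $\mathbb R^{1+d}$. If $\eta\in(0,1)$ and
$$m\ge8(10T)^{d+1}\big(d\log(13T)+\log(1/\eta)\big),$$
then $\mu_{m,T}$ satisfies (3) with probability at least $1-\eta$. Almost surely, $\lim_{m,t\to\infty}F(\mu_{m,t})=J^*$.
3. *(grids)* Let $\Xi\subset\mathbb S^{d-1}$ be finite. Start from the particles $(\pm1/j,\omega)$, with $\omega\in\Xi$ and integers $2\le j\le T$. Then, for every $\nu$ supported on $\{+,-\}\times\Xi$,
$$F(\mu_{m,T})\le J(\nu)+C(1+\nu(S))\big(T^{-1/6}+T^{-1/3}\log|\Xi|\big).$$

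The infimum need not be attained, and the flow need not remain bounded. When a minimizer exists, accuracy $\varepsilon$ is reached in time $O(\varepsilon^{-6}+(d/\varepsilon)^3\log^3(d/\varepsilon))$.

The third item compares the flow with convex optimization of the weights on a fixed grid. Up to the stated error, the flow is never worse, at the price of a factor $T$ in the number of particles.

### 3.3 The general 2-homogeneous case

We return to an arbitrary smooth model on $\mathbb R^n$. Here $\phi,v$ denote the restrictions of $\Phi,V$ to $\mathbb S^{n-1}$, and $\nu_t$ is the image of $|u|^2\mu_t$ under $u\mapsto u/|u|$. We say that $\mu_0$ is *spread* if there are $c,\gamma>0$ such that $\nu_0$ gives mass at least $c\epsilon^\gamma$ to every ball of radius $\epsilon\le1$. Gaussian and uniform initializations are spread.

**Theorem 3.3.** Let the model be smooth, let $\mu_0$ be spread, and set $F_\infty=\lim_tF(\mu_t)$. Then either $F_\infty=F^*$, or
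$$\liminf_{t\to\infty}\ t\,\big(F(\mu_t)-F_\infty\big)>0 .$$

This criterion involves only the curve of objective values. It needs no Sard-type condition and no compactness.

### 3.4 The analytic case

Let $X$ be a compact real-analytic Riemannian manifold, and define $J$ on $\mathcal M_+(X)$ by the formula in (1). Set
$$
g_\nu=\Big\langle R'\Big(\int\phi\,d\nu\Big),\phi\Big\rangle+v,\qquad \mathcal D(\nu)=\int\big(4g_\nu^2+|\nabla g_\nu|^2\big)\,d\nu .
$$
An analytic function $g$ has *finite type* if the following holds at each point where $g$ and $\nabla g$ vanish. In the ring of convergent power series at that point, the ideal generated by $g$ and its partial derivatives contains all monomials of some degree. Morse functions have finite type, and so does every nonzero analytic function on a circle.

**Proposition 3.4 (Łojasiewicz inequality).** Let $R,\phi,v$ be real-analytic, and suppose that $g_{\nu_*}$ has finite type. There are $\alpha\in(1/2,1)$, a constant $C$ and a weak neighborhood of $\nu_*$ on which
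$$|J(\nu)-J(\nu_*)|^{2\alpha}\le C\,\mathcal D(\nu).$$

The space $\mathcal F$ may be infinite-dimensional, and the measures need not be atomic.

**Theorem 3.5.** In the setting of Theorem 3.3, assume that $R,\phi,v$ are real-analytic and $v>0$. If one weak cluster point $\nu_*$ of $(\nu_t)$ has a potential of finite type, then $F(\mu_t)\to F^*$. If $n=2$, then $F(\mu_t)\to F^*$ without any assumption on the cluster points.

For flat liftings, the same inequality removes the limit in $m$.

**Theorem 3.6.** Consider a flat lifting with $R,\phi,v$ real-analytic and $v>0$. Assume that $g_\nu$ has finite type for every minimizer $\nu$ of $J$. With the initialization of Corollary 3.2-2, almost surely,
$$\lim_{t\to\infty}F(\mu_{m,t})=J^*\qquad\text{for all sufficiently large }m .$$

## 4 Case studies

The assumptions are verified in Appendix D.

### 4.1 Sparse deconvolution

Let $\mathbb T=\mathbb R^{d-1}/\mathbb Z^{d-1}$, $\mathcal F=L^2(\mathbb T)$ and $R(f)=\frac12\|f-y\|^2$. Write $\omega=(\omega',\omega_d)\in\mathbb S^{d-1}$. For a filter $\psi$, take $\phi(\pm,\omega)=\pm\psi(\cdot-\sqrt d\,\omega')$ and $v=\lambda\ge0$. Then (1) is deconvolution with a total variation penalty.

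**Proposition 4.1.** If $\psi$ is $C^2$, Corollary 3.2 applies for every $y$. If $\psi$ is analytic on $\mathbb R/2\pi\mathbb Z$ and $\lambda>0$, the unmodified model $\Phi(u)=|u|^2\psi(\cdot-\arg u)$, $V(u)=\lambda|u|^2$ on $\mathbb R^2$ satisfies $F(\mu_t)\to F^*$ for every $y$ and every spread $\mu_0$.

The second flow is the conic flow of [7] for nonnegative spikes. It requires here neither non-degeneracy nor slow positions.

### 4.2 Networks with one hidden layer

Let $\mathcal F$ be the $L^2$ space of the input $x$, and put $z=(x,1)$.

**ReLU units.** Take $\phi(\pm,\omega)=\pm(\omega\cdot z)_+$ and $v=\lambda$. Up to a factor 2, the flat lifting is the usual neuron $w(\theta\cdot z)_+$ with penalty $\lambda|w||\theta|$, both multiplied by $k(s)/s$.

**Sigmoid units.** Let $\sigma$ be the logistic function. Take $\phi(\pm,\omega)=\pm\omega_d^2\,\sigma(\omega'\cdot z/\omega_d)$, extended by zero at $\omega_d=0$, and $v=\lambda\omega_d^2$. Then $J^*$ is the infimum over all sigmoid networks with an $\ell^1$ penalty on the outer weights.

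**Proposition 4.2.** Corollary 3.2 applies to ReLU units if $\lambda>0$, $\mathbb E|x|^2<\infty$, and the law of $x$ charges no affine hyperplane. It applies to sigmoid units for all $\lambda\ge0$ if $\mathbb E|x|^4<\infty$.

## 5 Conclusion

Changing the weight of nearly inactive particles turns the conditional guarantee of [1] into an unconditional and quantitative one, within the same class of gradient flows. We do not know the best exponent in Theorem 3.1. We also leave open its extension to discrete time, and whether finite type is needed in Theorem 3.5 when $n\ge3$.

---

# Supplementary material

- Appendix A: General facts on gradient flows
- Appendix B: Dynamics of the flat lifting
- Appendix C: Convergence to the global minimum
- Appendix D: Case studies

## A General facts on gradient flows

### A.1 Basic identities and proof of Proposition 2.3

Assumptions 2.1 imply the classical inequalities
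$$
\|R'(f)\|^2\le2LR(f),\qquad \|R'(f)-R'(\tilde f)\|^2\le L\langle R'(f)-R'(\tilde f),f-\tilde f\rangle. \tag{4}
$$
By homogeneity, $\|d\Phi_u\|+|\nabla V(u)|\le C|u|$. On a bounded time interval, Grönwall's lemma therefore bounds $|u_t|$ and $|\dot u_t|$ by a multiple of $|u_0|$, and we may differentiate under the expectation. Thus $f_t=\mathbb E\,\Phi(u_t)$ is $C^1$ and $r_t$ is locally Lipschitz. With $D_t=\mathbb E|\dot u_t|^2$, we have
$$
\frac d{dt}F(\mu_t)=-D_t,\qquad \dot M_t=-4\int P_t\,d\mu_t,\qquad M_t\le2M_0+2tF(\mu_0). \tag{5}
$$
The second relation is Euler's identity. The third follows from the first by Cauchy–Schwarz. By (4), $\|r_t\|^2\le2LF(\mu_0)$ at all times. Convexity of $R$ gives, for all $\mu\in\mathcal P_2$,
$$
F(\mu_t)\le F(\mu)-\tfrac14\dot M_t-\int P_t\,d\mu. \tag{6}
$$

For a smooth model, the velocity is a function of the random variable $u_t$ that is Lipschitz on bounded subsets of $L^2$. The Cauchy–Lipschitz theorem gives a unique local solution in $L^2$. Solving the equation pathwise with the resulting $r_t$ gives a version with $C^1$ paths. For finitely many particles and any model, Peano's theorem gives a local solution. In both cases the bound on $r_t$ excludes blow-up. ∎

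### A.2 Speed of the residual

Write $e_t=F(\mu_t)-F_\infty=\int_t^\infty D$. The next estimate needs no bound on $M_t$.

**Lemma A.1.** For a smooth model and all $t\ge0$, $\ \int_t^\infty\|\dot r\|^2\le C(D_t+e_t)$.

*Proof.* The maps $\nabla P_t$ share a Lipschitz constant $K$. Fix $h>0$, let $\Delta$ denote increments between $t$ and $t+h$, and set $y(t)=\frac12\mathbb E|\Delta u|^2$. Taylor's formula gives
$$
\nabla P_{t+h}(u_{t+h})\cdot\Delta u\ge P_{t+h}(u_{t+h})-P_{t+h}(u_t)-\tfrac K2|\Delta u|^2,
$$
$$
\nabla P_t(u_t)\cdot\Delta u\le P_t(u_{t+h})-P_t(u_t)+\tfrac K2|\Delta u|^2 .
$$
Subtract, take expectations, and use $P_{t+h}-P_t=\langle\Delta r,\Phi\rangle$ and (4):
$$
\dot y\le-\langle\Delta r,\Delta f\rangle+2Ky\le-\|\Delta r\|^2/L+2Ky .
$$
Since $2y(t)\le h\int_t^{t+h}D$, we have $\int_t^\infty2y\le h^2e_t$. Hence $\int_t^\infty\|\Delta r\|^2\le L\,(y(t)+Kh^2e_t)$. Divide by $h^2$ and let $h\to0$. As $y(t)/h^2\to D_t/2$, Fatou's lemma gives the claim. ∎

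## B Dynamics of the flat lifting

### B.1 Proof of Proposition 2.5

Consider a point with $|u|=1$ and $s>0$. There $s\le2|\theta|$, $|\nabla s|\le C$ and $\|\nabla^2s\|\le C/|\theta|$. Hence
$$H\le Cs^3,\qquad|\nabla H|\le Cs^2,\qquad\|\nabla^2H\|\le C.$$
The differential of $\phi\circ\xi$ is bounded by $C/|\theta|$. In case (a), its local Lipschitz constant is at most $C/|\theta|^2$.

The product rule and homogeneity give $\|\Phi(u)\|\le C|u|^2s^3$ and $\|d\Phi_u\|\le C|u|s^2$ on $\{s>0\}$. So $\Phi$ is $C^1$ on $\mathbb R^{1+d}$, with $d\Phi=0$ on $\{s=0\}$. In case (a), the local Lipschitz constant of $d\Phi$ is uniformly bounded on $\{s>0\}$, so $d\Phi$ is Lipschitz along every segment. The same arguments apply to $V$.

The identity for $F$ is immediate from (2). Any nonzero $\nu$ equals $\xi_\#(H\mu)$ for some $\mu\in\mathcal P_2$: take $|w|=|\theta|$, $|u|^2k(1)=\nu(S)$, and $\xi(u)$ with law $\nu/\nu(S)$. The measure $\nu=0$ comes from $\delta_0$. Thus $F^*=J^*$. ∎

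### B.2 The level of a particle

Here $P_t=H\cdot g_t\circ\xi$. The pair $(|w|,|\theta|)$ moves along $-g_t(\xi_t)$ times the planar gradient of $H$. In polar coordinates of that plane, $s$ is the sine of twice the angle. On $\{s>0\}$ we obtain
$$
\frac d{dt}\log|u|^2=-4k(s)\,g_t(\xi_t),\qquad \dot s=-4k'(s)(1-s^2)\,g_t(\xi_t),\qquad \dot\xi_t=-\beta\,\nabla g_t(\xi_t), \tag{7}
$$
where $\beta=k(s)|u|^2/|\theta|^2$.

Since $|\dot s|\le Cs(1-s)$, the sets $\{s=0\}$, $\{0<s<1\}$ and $\{s=1\}$ are invariant. Particles in the first set do not move. Particles in the second keep the signs of $w$ and of $|\theta|-|w|$. As $\beta\ge0$, the chain rule gives
$$
\frac d{dt}\,g_t(\xi_t)\le C\|\dot r_t\|\qquad\text{for almost every }t. \tag{8}
$$

For $0<s<1$, define the *level*
$$
\ell=\int_s^{1/2}\frac{d\varsigma}{4k'(\varsigma)(1-\varsigma^2)} .
$$
This is a decreasing bijection from $(0,1)$ onto $\mathbb R$. By (7),
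$$
\dot\ell_t=g_t(\xi_t),\qquad \log\frac{|u_t|^2}{|u_0|^2}=4\int_{\ell_t}^{\ell_0}k(s(\ell))\,d\ell .
$$
We record three consequences.

**(L1)** If $\ell_0\ge0\ge\ell_t$, then $|u_t|^2\ge|u_0|^2\exp(4k(\frac12)|\ell_t|)$.

**(L2)** If $\ell_t\ge0$, then $|u_t|^2\le C|u_0|^2$. Indeed, $4\int_0^\infty k(s(\ell))\,d\ell=\int_0^{1/2}\frac{k(s)\,ds}{k'(s)(1-s^2)}$ is finite.

**(L3)** Suppose that $|w|<|\theta|$ and $\ell\ge0$. Then $\ell$ is a function of $q=|\theta|/|w|\in[q_0,\infty)$ that vanishes at $q_0=2+\sqrt3$, and there are positive constants such that
$$c_2\le\frac{d\ell}{dq}\le C_2,\qquad\beta\le C_1\ell^{-3}.$$
Indeed, $s=2q/(1+q^2)$ gives $\frac{d\ell}{dq}=\frac{s^2(1-q^{-2})}{8k'(s)(1-s^2)}$. Moreover $\beta\le2k(s)\le Cs^3$ and $s\le2/q\le2C_2/\ell$.

**Lemma B.1.** For a flat lifting, $\int_0^\infty\|\dot r\|^2\le C$. In case (b), also $\sup_tM_t\le C$.

*Proof.* In case (a), apply Lemma A.1 with $D_0\le CM_0$.

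In case (b), a particle with $s(u_t)\le1/2$ has $|u_t|^2\le C|u_0|^2$, by (L2) or because it does not move. Any other particle has $|u_t|^2\le V(u_t)/(\lambda k(\frac12))$. Since $\mathbb EV(u_t)\le F(\mu_0)$, this bounds $M_t$. Then $\|\dot r_t\|^2\le L^2\|\dot f_t\|^2\le CM_tD_t$ is integrable. ∎

## C Convergence to the global minimum

### C.1 Proof of Theorem 3.1

Fix $T\ge2$ and $\xi\in S$ with $p_T(\xi)>0$. Let $B\ge1$ bound $|g_t|$ and $|\nabla g_t|$ at all times. Set
$$
\delta=T^{-1/6},\qquad\tau=T^{1/3},\qquad a=\max\{4B,\ B\sqrt{2C_1},\ 2C_2\},\qquad A=a/\delta,
$$
$$
\Lambda=\log T+\log_+\frac1{p_T(\xi)},\qquad G(t)=-\int_0^tg_{t'}(\xi)\,dt' .
$$
We shall prove that
$$
G(T)\le C\,(T^{5/6}+T^{2/3}\Lambda). \tag{9}
$$
Since $G(T)\le BT$, this is clear for bounded $T$. We may thus assume that $q_0+3A/c_2\le T/2$.

Call $t_*\in[0,T]$ a *record time* if
$$G(t_*)-G(t)\ge\delta(t_*-t)\qquad\text{for all }t\in[0,t_*].$$
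Taking $t=0$ shows that $G(t_*)\ge0$. We first show that suitable particles are still near $\xi$ at a record time, and are about to become active.

**Lemma C.1 (Delivery).** Let $t_*$ be a record time. Consider a particle with
$$|w_0|<|\theta_0|,\qquad\operatorname{dist}(\xi_0,\xi)\le1/T,\qquad\ell_0\in[G(t_*)+2A,\ G(t_*)+3A].$$
Then $\ell_{t_*}\le4A$ and $g_{t_*}(\xi_{t_*})\le g_{t_*}(\xi)+B/T+\delta$.

*Proof.* Let
$$E(t)=\ell_t-\ell_0+G(t)=\int_0^t\big(g_{t'}(\xi_{t'})-g_{t'}(\xi)\big)\,dt',$$
and let $t_1\le t_*$ be maximal such that $|E|\le A$ on $[0,t_1]$. For $t\le t_1$, the record property gives
$$\ell_t\ge G(t_*)-G(t)+A\ge A+\delta(t_*-t).$$
By (7) and (L3),
$$
\operatorname{dist}(\xi_t,\xi_0)\le\int_0^t\frac{C_1B\,dt'}{(A+\delta(t_*-t'))^3}\le\frac{C_1B}{2\delta\,(A+\delta(t_*-t))^2}. \tag{10}
$$
Integrating once more, and using the choice of $a$,
$$
|E(t_1)|\le B\int_0^{t_1}\operatorname{dist}(\xi_t,\xi)\,dt\le B+\frac{C_1B^2}{2\delta^2A}\le\frac A2 .
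$$
By continuity, $t_1=t_*$, and therefore $\ell_{t_*}\le4A$. Finally, (10) gives $\operatorname{dist}(\xi_{t_*},\xi_0)\le C_1B\delta/(2a^2)\le\delta/B$, which proves the second claim. ∎

These particles cannot grow too much, because $M_t$ grows at most linearly. This bounds the potential at record times.

**Lemma C.2 (Escape).** If $t_*$ is a record time with $G(t_*)\le c_2T/2$, then
$$
-g_{t_*}(\xi)-\delta\le\frac BT+\frac{4A+C\Lambda}{\tau}+C\int_{t_*}^{t_*+\tau}\|\dot r\| .
$$

*Proof.* By (L3), the levels in $[G(t_*)+2A,\,G(t_*)+3A]$ correspond to an interval of values of $q$ of length at least $A/C_2\ge2$. This interval lies in $[q_0,\ q_0+(G(t_*)+3A)/c_2]\subset[2,T]$. It therefore contains $[j,j+1]$ for some integer $2\le j\le T$, and Lemma C.1 applies to every particle starting in $Q_T(\xi,j)$.

For such a particle, (8) and $\dot\ell_t=g_t(\xi_t)$ give $\ell_{t_*+\tau}\le-Z$, where
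$$
Z:=\tau\Big(-g_{t_*}(\xi)-\delta-\frac BT-C\int_{t_*}^{t_*+\tau}\|\dot r\|\Big)-4A .
$$
If $Z\le0$, we are done. Otherwise (L1) and (5) give
$$p_T(\xi)\,e^{4k(1/2)Z}\le M_{t_*+\tau}\le CT,$$
so $Z\le C\Lambda$. ∎

*Proof of (9).* Let $T_1$ be the first time in $[0,T]$ at which $G=c_2T/2$, or $T_1=T$ if there is none. The function
$$Y(t)=\max_{0\le t'\le t}\,\big(G(t')-\delta t'\big)$$
is Lipschitz, with $Y(0)=0$. It is locally constant near any time that is not a record time. At a record time, the nonnegative function $Y(t)-G(t)+\delta t$ vanishes. Hence $\dot Y=-g_t(\xi)-\delta$ at almost every record time.

So $\dot Y$ is bounded, almost everywhere on $[0,T_1]$, by the right-hand side of Lemma C.2. Integrating,
$$
G(T_1)\le\delta T+Y(T_1)\le\delta T+B+\frac{T(4A+C\Lambda)}\tau+C\tau\int_0^{2T}\|\dot r\| .
$$
By Lemma B.1, the last integral is at most $C\sqrt T$. With our values of $\delta$ and $\tau$, this gives $G(T_1)\le C(T^{5/6}+T^{2/3}\Lambda)$.

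If $T_1=T$, this is (9). Otherwise $G(T)\le BT=(2B/c_2)\,G(T_1)$, and (9) follows again.

*End of the proof.* Choose $\mu$ with $\xi_\#(H\mu)=\nu$, so that $F(\mu)=J(\nu)$ and $\int P_t\,d\mu=\int g_t\,d\nu$. Average (6) over $[0,T]$ and use the monotonicity of $F(\mu_t)$:
$$
F(\mu_T)\le J(\nu)+\frac{M_0}{4T}+\int_S\Big(-\frac1T\int_0^Tg_t(\xi)\,dt\Big)d\nu(\xi).
$$
Apply (9) at each $\xi$, and note that $T^{-1/3}\log T\le CT^{-1/6}$. ∎

### C.2 Proof of Corollary 3.2

**Item 1.** By rotation invariance, $\int_Q|u|^2d\mu_0$ is the uniform probability of the cone $Q$. Under the uniform law, $\xi(u)$ is uniform on $S$ and independent of the angle $\vartheta=\arctan(|w|/|\theta|)$.

A cap of radius $\epsilon\le1$ in $\mathbb S^{d-1}$ has probability at least
$$\frac1\pi\int_0^\epsilon\Big(\frac{2x}{\pi}\Big)^{d-2}dx\ge\Big(\frac{\epsilon}{\pi}\Big)^{d-1}.$$
The density of $\vartheta$ is proportional to $\cos^{d-1}$ on $[0,\pi/2]$, so it is at least $\frac2\pi2^{-(d-1)/2}$ on $[0,\pi/4]$. For $2\le j\le T$, the condition $j\le q\le j+1$ defines an interval of angles of length at least $1/(3T^2)$. Therefore
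$$
p_T(\xi)\ge\frac{(\sqrt2\pi T)^{-(d-1)}}{3\pi T^2}\ge(5T)^{-(d+1)},
$$
and (3) follows from Theorem 3.1. To get the limit, let $T\to\infty$ and then take the infimum over $\nu$.

**Item 2.** Choose a maximal $\frac1{2T}$-separated subset of $S$. By the cap estimate, it has at most $2(4\pi T)^{d-1}$ points. Each $Q_T(\xi,j)$ contains a cone of the same form, with angular radius $\frac1{2T}$, centered at one of these points. There are at most $(13T)^d$ such cones, and each has probability at least $p=(10T)^{-(d+1)}$.

By Chernoff's bound, they all have empirical mass at least $p/2$, except with probability at most $(13T)^de^{-mp/8}\le\eta$. On that event $p_T\ge p/2$ on all of $S$. Also $M_0=1$, and $F(\mu_{m,0})$ has a deterministic bound. So Theorem 3.1 gives (3).

For each integer $T$, the Borel–Cantelli lemma shows that almost surely (3) holds for all large $m$. Monotonicity in $t$ and the bound $F\ge J^*$ then give the joint limit.

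**Item 3.** Here $M_0\le2$, and $p_T\ge1/m\ge1/(2T|\Xi|)$ on $\{+,-\}\times\Xi$. Apply Theorem 3.1. ∎

### C.3 Proof of Theorem 3.3

From now on, constants may depend on the problem and on $\mu_0$. Let $g_t$ be the restriction of $P_t$ to the sphere, and put $x_t=u_t/|u_t|$. Then
$$\dot x_t=-\nabla g_t(x_t),\qquad\frac d{dt}\log|u_t|^2=-4g_t(x_t),$$
and (8) holds with $x_t$ in place of $\xi_t$. The map $x_0\mapsto x_t$ is a homeomorphism of the sphere with Lipschitz constant at most $e^{Ct}$.

Let $b_t=-\min g_t$ and $\tau\ge t\ge1$. Consider the ball of radius $1/\tau$ around a minimizer of $g_t$. Its preimage at time 0 contains a ball of radius $e^{-Ct}/\tau$. Since $\mu_0$ is spread and $|u_t|\ge e^{-Ct}|u_0|$, its $\nu_t$-mass is at least $c\,\tau^{-\gamma}e^{-Ct}$. Following these particles for a time $\tau$, and using (8) and (5),
$$
c\,\tau^{-\gamma}e^{-Ct}\exp\Big(4\tau\Big(b_t-\frac C\tau-C\int_t^{t+\tau}\|\dot r\|\Big)\Big)\le M_{t+\tau}\le C\tau .
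$$
With Lemma A.1, this becomes
$$
b_t\le C\,\frac{t+\log\tau}\tau+C\sqrt{\tau\,(D_t+e_t)}. \tag{11}
$$

Suppose that $t_i'\,e_{t_i'}\to0$ along some sequence $t_i'\to\infty$. Choose $t_i\in[t_i',t_i'+1]$ with $D_{t_i}\le e_{t_i'}$. Then $t_i(D_{t_i}+e_{t_i})\to0$. Taking $\tau=Kt_i$ in (11) gives $\limsup_ib_{t_i}\le C/K$ for every $K\ge1$. Hence $\limsup_ib_{t_i}\le0$.

Moreover, $|\dot M_{t_i}|\le2\sqrt{M_{t_i}D_{t_i}}\to0$ by (5). Since $-\int P_t\,d\mu\le b_t\int|u|^2d\mu$, inequality (6) at the times $t_i$ gives $F_\infty\le F(\mu)$ for every $\mu\in\mathcal P_2$. ∎

### C.4 Proof of Proposition 3.4

We use two classical results.

- *Cubature* [14]. Given a finite nonnegative measure and $N$ integrable functions, some nonnegative measure with at most $N$ atoms gives them the same integrals.
- *Łojasiewicz's inequality* [12]. Let $h$ be analytic on a finite-dimensional analytic Riemannian manifold, $K$ a compact set, and $c\in\mathbb R$. There are $\alpha\in(1/2,1)$ and $C,\epsilon>0$ such that $|h-c|^\alpha\le C|\nabla h|$ on $K\cap\{|h-c|\le\epsilon\}$.

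**Step (i): division by the potential.** We claim that there is a finite-dimensional space $\mathcal E$ of bounded Borel functions with the following property. For $\nu$ near $\nu_*$ and $f\in\mathcal F$ with $\|f\|\le1$, some $\chi\in\mathcal E$ satisfies
$$
|\langle f,\phi\rangle-\chi|\le C\,(|g_\nu|+|\nabla g_\nu|)\qquad\text{on }X. \tag{12}
$$

Finite type implies that the common zeros of $g_{\nu_*}$ and $\nabla g_{\nu_*}$ are isolated, so there are finitely many. Take analytic coordinates $\zeta$ centered at one of them, and let $N_0$ be the degree in the definition of finite type. Let $\mathcal A$ be the Banach algebra of series $\sum_Ic_I\zeta^I$ with finite norm $\sum_I|c_I|\epsilon^{|I|}$.

For small $\epsilon$, the functions $v$ and $\langle f,\phi\rangle$, together with their first derivatives, are bounded in $\mathcal A$ uniformly over $\|f\|\le1$. The cofactors that express the monomials of degree $N_0$ also lie in $\mathcal A$. Consider the bounded operator
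$$
(\Pi,a_0,a_1,\dots)\longmapsto\Pi+a_0\,g_\nu+\sum_ja_j\,\partial_jg_\nu\ \in\mathcal A,
$$
where $\Pi$ is a polynomial of degree less than $N_0$ and the $a_j$ belong to $\mathcal A$.

Every element of $\mathcal A$ is such a polynomial plus a combination, with coefficients in $\mathcal A$, of the monomials of degree $N_0$. So the operator is onto when $\nu=\nu_*$. It depends continuously on $\nu$ in operator norm, because $R'(\int\phi\,d\nu)$ does so in $\mathcal F$. By the open mapping theorem and a Neumann iteration, it remains onto for $\nu$ near $\nu_*$, with uniformly bounded preimages of the unit ball.

This proves (12) on the cube $\{\max_j|\zeta_j|<\epsilon\}$. We may take the cubes around the different zeros to be disjoint. Outside them, $|g_\nu|+|\nabla g_\nu|$ is bounded below for $\nu$ near $\nu_*$, and we take $\chi=0$. The claim holds with $\mathcal E$ the resulting space of piecewise polynomials.

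**Step (ii): reduction to a fixed number of atoms.** Let $N=\dim\mathcal E+3$. Choose $\tilde\nu$ with at most $N$ atoms that agrees with $\nu$ on $\mathcal E$ and on the three functions $1$, $g_\nu$ and $4g_\nu^2+|\nabla g_\nu|^2$. By (12) and Cauchy–Schwarz,
$$
\Big\|\int\phi\,d(\tilde\nu-\nu)\Big\|\le C\sqrt{\mathcal D(\nu)} .
$$
Since $\int g_\nu\,d(\tilde\nu-\nu)=0$ and $R'$ is Lipschitz, it follows that
$$|J(\tilde\nu)-J(\nu)|\le C\,\mathcal D(\nu),\qquad\|g_{\tilde\nu}-g_\nu\|_{C^1}\le C\sqrt{\mathcal D(\nu)}.$$
The second bound and the last matching condition give $\mathcal D(\tilde\nu)\le C\,\mathcal D(\nu)$.

**Step (iii): conclusion.** The function $h(\rho,x)=J(\sum_{i\le N}\rho_i^2\delta_{x_i})$ is analytic on $\mathbb R^N\times X^N$. The measures $\tilde\nu$ have bounded mass, so they correspond to points of a fixed compact set. At these points,
$$
|\nabla h|^2=\sum_i\big(4\rho_i^2\,g_{\tilde\nu}(x_i)^2+\rho_i^4\,|\nabla g_{\tilde\nu}(x_i)|^2\big)\le C\,\mathcal D(\tilde\nu).
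$$
If $\nu$ is near $\nu_*$ and $\mathcal D(\nu)$ is below a small fixed threshold, then $J(\tilde\nu)$ is near $J(\nu_*)$. Łojasiewicz's inequality and Step (ii) give
$$|J(\nu)-J(\nu_*)|\le C\,\mathcal D(\nu)^{1/(2\alpha)}+C\,\mathcal D(\nu)\le C\,\mathcal D(\nu)^{1/(2\alpha)}.$$
Above the threshold, the inequality holds after enlarging $C$. ∎

### C.5 Proof of Theorem 3.5

Since $v>0$, the measures $\nu_t$ have bounded mass. Cluster points therefore exist, and they satisfy $J(\nu_*)=F_\infty$. The equations of Section C.3 show that $D_t=\mathcal D(\nu_t)$. They also show that the speed of $\nu_t$ in the bounded Lipschitz distance, which metrizes the weak topology, is at most $C\sqrt{D_t}$.

If $e_t=0$ for some $t$, Theorem 3.3 applies directly. Otherwise, let $U$ be a ball around $\nu_*$ on which Proposition 3.4 holds. As long as $\nu_t\in U$,
$$
\sqrt{D_t}\le C\,D_t\,e_t^{-\alpha}=-\frac C{1-\alpha}\,\frac d{dt}\,e_t^{1-\alpha}.
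$$
The distance travelled in $U$ after time $t$ is thus at most $Ce_t^{1-\alpha}$, which tends to 0. Since $\nu_*$ is a cluster point, $\nu_t$ eventually stays in $U$.

From then on $\dot e_t\le-c\,e_t^{2\alpha}$, so $e_t=O(t^{-1/(2\alpha-1)})=o(1/t)$. Theorem 3.3 gives $F_\infty=F^*$.

If $n=2$, either $g_{\nu_*}$ has finite type or it vanishes identically. In the latter case, $\nu_*$ minimizes $J$ by convexity, and again $F_\infty=F^*$. ∎

### C.6 Proof of Theorem 3.6

There is $\epsilon_0>0$ such that $\mathcal D(\nu)=0$ and $J(\nu)<J^*+\epsilon_0$ together imply $J(\nu)=J^*$. Otherwise, since the sublevel sets of $J$ are weakly compact, a sequence of non-optimal zeros of $\mathcal D$ would converge to a minimizer. This would contradict Proposition 3.4.

By Corollary 3.2-2, almost surely $\lim_tF(\mu_{m,t})<J^*+\epsilon_0$ for all large $m$. Fix such an $m$, and put $\nu_t=\xi_\#(H\mu_{m,t})$. The radial and positional components in (7) give $|\dot u|^2\ge|u|^2k(s)^2(g_t^2+|\nabla g_t|^2)$. By Cauchy–Schwarz,
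$$
\int\big(g_t^2+|\nabla g_t|^2\big)^{1/2}d\nu_t\le\sqrt{M_tD_t}.
$$
Here $M_t$ is bounded by Lemma B.1, and $D_t$ is integrable. So some cluster point $\nu$ of $(\nu_t)$ satisfies $\mathcal D(\nu)=0$. Therefore $\lim_tF(\mu_{m,t})=J(\nu)=J^*$. ∎

## D Case studies

**Sparse deconvolution.** The map $\omega\mapsto\sqrt d\,\omega'$ covers a fundamental domain of the torus, so (1) has the same infimum as the problem over signed measures on $\mathbb T$. If $\psi$ is $C^2$, its translates form a $C^2$ map into $L^2$, and case (a) holds. If $\psi$ is analytic on the circle, it extends holomorphically to a strip. Its translates then form an analytic map into $L^2$, and Theorem 3.5 applies with $n=2$. This proves Proposition 4.1.

**ReLU units.** For each $\omega$, we have $\omega\cdot z\ne0$ almost surely. By dominated convergence, $\omega\mapsto(\omega\cdot z)_+$ is $C^1$ into $L^2$, with differential $h\mapsto(h\cdot z)\mathbf 1_{\omega\cdot z>0}$. So case (b) holds.

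**Sigmoid units.** Let $\Sigma(a,b)=b^2\sigma(a/b)$ and $\Sigma(a,0)=0$. Its first derivatives are $O(|b|)$. For $b\neq0$ and $\varsigma=a/b$, its second derivatives are
$$\sigma''(\varsigma),\qquad\sigma'(\varsigma)-\varsigma\sigma''(\varsigma),\qquad2\sigma(\varsigma)-2\varsigma\sigma'(\varsigma)+\varsigma^2\sigma''(\varsigma),$$
which are bounded. So $\nabla\Sigma$ is Lipschitz. If $\mathbb E|z|^4<\infty$, the map $\omega\mapsto\Sigma(\omega'\cdot z,\omega_d)$ therefore has a Lipschitz differential into $L^2$, and case (a) holds.

Pushing $\pm\omega_d^2\,\nu$ forward by $\omega\mapsto\omega'/\omega_d$ turns any $\nu$ into a sigmoid network with the same output and no larger penalty. Every finite network arises in this way with equal penalty, so the two infima agree. This completes the proof of Proposition 4.2. ∎
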